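\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\tr}{\mathsf{T}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Sharp Trade-Off Between Power Oscillation Damping and Disturbance Amplification\\ Under Local Sensor Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The disturbance amplification caused by damping a power oscillation with local measurements is quantified. Bj\"ork et al.\ showed for two identical machines that some amplification is unavoidable, without bounding its size. Here, linearized lossless swing networks of any size are considered, with no natural damping and with a mode shape that vanishes at no disturbance bus. The controller is linear and time-invariant, and may use any number of actuators. It measures either one bus angle, or the angles of any number of disturbance buses on one side of the mode. It is shown that if the resonance peaks of the modal speed are reduced to those of a damping ratio $\zeta$, then some disturbance is amplified by a factor larger than $1+\zeta$. The coefficient of $\zeta$ is best possible. A network-dependent refinement is given in closed form, and is exact to first order in $\zeta$ for two-machine systems. Under the same assumptions, the worst first swing of the modal angle after an impulse cannot be reduced below $1/\sqrt2$ of its open-loop value. A weaker amplification bound is derived for networks with heterogeneous damping and losses that have a single actuator.
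\end{abstract}

\begin{IEEEkeywords}
Bode integral, fundamental control limitations, local measurements, power oscillation damping, sensor feedback.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{oorly} damped inter-area modes restrict the power that can be sent across a large grid \cite{kundur}. Power oscillation damping (POD) controllers relax this restriction, for instance by modulating a high-voltage dc link. Feedback from a local angle or frequency needs no communication. However, studies of the Pacific Intertie found that it can worsen the response to some contingencies \cite{trudnowski}. To weigh it against wide-area feedback, one needs to know how much of this deterioration no design can avoid.

Bj\"ork, Obradovi\'c, Harnefors, and Johansson \cite{bjork} identified the mechanism. For two identical undamped machines and one angle sensor, they showed that disturbances at both machines can be attenuated only between two zero frequencies, and that the peak ratio $\gamma$ of closed-loop to open-loop response must exceed one \cite[Props.~4 and~5]{bjork}. Their proof uses a Bode integral for the general control configuration \cite{freudenberg03}. That integral allows the amplification to be spread thinly over an unbounded band. It therefore does not exclude good damping with $\gamma$ arbitrarily close to one.

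Later work has broadened the picture. The same ratio is used in \cite{misyris} to place frequency reserves numerically. For damped swing networks with one source and one actuator at another node, Wang et al.\ \cite{wang} prove that at some frequency no nodal amplitude can be reduced without increasing another. This is an actuator limitation, and they show that a second actuator can remove it. For a data center, Feng \cite{feng} derives a pointwise conflict between two sources seen through one sensor, and a Bode integral that leaves the peak height open. Related phenomena are spillover in vibration control \cite{hong} and integral constraints for nonsquare plants \cite{woodyatt}. To our knowledge, none of these works bounds the amplification in terms of the damping achieved.

The contribution of this paper is such a bound, for linear time-invariant (LTI) control of undamped, lossless swing networks of any size. Damping is measured by the resonance peaks of the modal speed (Definition~\ref{def:indices}), and the mode shape is assumed to have no zero entry. A measurement is called local if it consists of one bus angle, or of angles at disturbance buses on one side of the mode. For every local measurement and every set of actuators, we show that
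\begin{equation}\label{eq:intro}
\gamma>1+\frac{2\zeta}{J}\ge 1+\zeta ,
\end{equation}
where $J\le2$ is an explicit function of two network frequencies (Theorem~\ref{thm:main}). Each percent of damping thus costs more than one percent of amplification, whatever the order and bandwidth of the controller. For the two-machine system of \cite{bjork}, also with unequal inertias, we construct controllers with $\gamma=1+2\zeta/J+o(\zeta)$ as $\zeta\to0$ (Theorem~\ref{thm:sharp}). It follows that neither coefficient in \eqref{eq:intro} can be increased. The main step is a reduction of any network to a two-machine problem, in which the water-bed has finite total weight. We also bound the first swing, and determine which sets of angle sensors permit damping without amplification.

Section~\ref{sec:model} presents the model and Section~\ref{sec:prelim} the general tools. The limitations are derived in Section~\ref{sec:limits}. Section~\ref{sec:sharp} proves sharpness, and gives a weaker bound that allows natural damping and losses when there is one actuator. Section~\ref{sec:concl} concludes.

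\section{Linearized Power System Model}\label{sec:model}

\subsection{Multi-Machine Power System}
We retain $n$ buses: the internal nodes of all machines, and any load buses at which disturbances are to be considered. The other buses are eliminated by Kron reduction \cite{dorfler}. The linearized swing equations are
\begin{equation}\label{eq:model}
(Ms^2+L)\theta=d+Bu,\qquad y=C\theta+D_yu .
\end{equation}
Here $\theta$ contains the angles and $d$ the active power disturbances. The matrix $M=\diag(M_i)$ has $M_i>0$ at machines and $M_i=0$ at load buses, and $L$ is the Laplacian of a connected graph with positive weights. The real matrix $B$ is arbitrary. The angle at an eliminated bus is a convex combination of the retained angles plus a feedthrough from $u$ \cite{dorfler}. Measuring it therefore gives a nonnegative row of $C$.

The mode to be damped satisfies
\begin{equation}
Lv=\Omega^2Mv,\qquad \Omega>0,\qquad v^\tr Mv=1 .
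\end{equation}
We assume $v_i\ne0$ for all $i$. The mode divides the buses into two \emph{areas}, $\mathcal A_\pm=\{i:\pm v_i>0\}$. Since $\mathbf 1^\tr Mv=0$, each area contains a machine.

\begin{defi}[Local Measurement]\label{def:local}
The measurement is \emph{local} if
\begin{itemize}
\item[(L1)] $C$ is a single row with nonnegative entries, or
\item[(L2)] all columns of $C$ belonging to one of the areas vanish.
\end{itemize}
\end{defi}

Case (L1) covers the angle at any one bus, retained or not. Case (L2) covers any number of angles and line flows among the retained buses of one area. Note that these buses are then disturbance locations. Frequency measurements are included, since the controller will be allowed to differentiate.

\subsection{Transfer Functions}
The performance variable is the modal speed
\begin{equation}\label{eq:z}
z=v^\tr M\dot\theta=\frac{s}{s^2+\Omega^2}\,v^\tr(d+Bu).
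\end{equation}
Its open-loop response to $d_i$ is $G_{zd_i}=v_is/(s^2+\Omega^2)$. The open-loop maps from $d$ and $u$ to $y$ are denoted $G_{yd}$ and $G_{yu}$.

The \emph{two-machine system} has its sensor and actuator at a bus separated from the machines by the linearized reactances $X_1\ge0$ and $X_2>0$. With $X_\Sigma=X_1+X_2$,
\begin{equation}\label{eq:two}
L=\frac1{X_\Sigma}\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad
B=C^\tr=\frac1{X_\Sigma}\begin{bmatrix}X_2\\X_1\end{bmatrix},
\end{equation}
and $D_y=X_1X_2/X_\Sigma$. Then $v\propto(1/M_1,-1/M_2)^\tr$, so $z$ is proportional to the relative machine speed. We assume $M_1X_1<M_2X_2$. Up to relabeling, this says that the control bus is not at the node of the mode, i.e., $Cv\neq0$. The system in \cite{bjork} has $M_1=M_2$.

\subsection{Mechanical Analogy}
View \eqref{eq:model} as masses joined by springs. Clamp one area and shake the other. Sensors in the clamped area record nothing. Now regard the clamping forces as disturbances. A controller fed by these sensors must react to them in exactly the opposite way to how it reacts to the shaking forces. If it opposes one set of forces, it may therefore assist the other. Section~\ref{sec:filter} makes this precise.

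\section{Sensor Feedback Limitations}\label{sec:prelim}
Let $u=-Ky$, where $K$ is a real LTI controller, possibly improper or with delays. We call $K$ \emph{admissible} if the loop is well posed and the closed-loop map from $d$ to $u$,
\begin{equation}\label{eq:Tud}
\T_{ud}=-(I+KG_{yu})^{-1}KC(Ms^2+L)^{-1},
\end{equation}
is in $\Hinf$, i.e., bounded and analytic in the open right half-plane. This is weaker than internal stability.

Let $\T_{zd_i}$ be the closed-loop map from $d_i$ to $z$. The disturbance response ratios of \cite{bjork} are, by \eqref{eq:z},
\begin{equation}\label{eq:R}
\R_i=\T_{zd_i}/G_{zd_i}=1+v^\tr B\,\T_{ud_i}/v_i\in\Hinf .
\end{equation}
Statements on the imaginary axis hold for almost every $\omega$.

\begin{defi}[Amplification and Damping]\label{def:indices}
Let
\[
\rho(\omega)=\max_i|\R_i(j\omega)|,\qquad \gamma=\max_i\|\R_i\|_\infty .
\]
The controller \emph{achieves damping} $\zeta>0$ if
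\begin{equation}\label{eq:damp}
\|\T_{zd_i}\|_\infty\le |v_i|/(2\zeta\Omega),\qquad i=1,\dots,n .
\end{equation}
\end{defi}

The right-hand side of \eqref{eq:damp} is the resonance peak of $v_is/(s^2+2\zeta\Omega s+\Omega^2)$, the same mode with damping ratio $\zeta$.

Rescaling time changes neither $\gamma$ nor $\zeta$, so until Section~\ref{sec:damped} we measure frequency in units of $\Omega$ and set $\Omega=1$. Then \eqref{eq:damp} is equivalent to
\begin{equation}\label{eq:notch}
\rho(\omega)\le|\xi|/\zeta,\qquad \xi=\tfrac12(\omega-1/\omega),\quad\omega>0 .
\end{equation}
Since $d\xi=\frac12(1+\omega^{-2})d\omega$, and $\omega\mapsto1/\omega$ preserves $|\xi|$,
\begin{equation}\label{eq:area}
\int_{|\xi|<\zeta}\ln\frac{\zeta}{|\xi|}\,d\omega
=\int_{|\xi|<\zeta}\ln\frac{\zeta}{|\xi|}\,\frac{d\omega}{\omega^2}=2\zeta .
\end{equation}

We need two classical facts about analytic functions. Write $a^+=\max(a,0)$.

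\begin{lemma}[Poisson Inequality \cite{garnett}]\label{lem:poisson}
If $F\in\Hinf$ and $\sigma>0$, then
\[
\ln|F(\sigma)|\le\frac1\pi\int_{-\infty}^{\infty}\ln|F(j\omega)|\frac{\sigma\,d\omega}{\sigma^2+\omega^2}.
\]
\end{lemma}

\begin{lemma}[Bode Inequalities, cf.\ \cite{seron}]\label{lem:bode}
Let $F\in\Hinf$ be real on the real axis, with $\ln|F(j\omega)|\le\ell(\omega)$ for $\omega>0$.
\begin{itemize}
\item[(i)] If $F(\sigma)=1+O(\sigma^{-2})$ as $\sigma\to\infty$ and $\ell^+$ is integrable, then $\int_0^\infty\ell\,d\omega\ge0$.
\item[(ii)] If $F(\sigma)=1+O(\sigma^{2})$ as $\sigma\to0^+$ and $\ell^+/\omega^2$ is integrable, then $\int_0^\infty\ell\,\omega^{-2}d\omega\ge0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
In Lemma~\ref{lem:poisson}, fold the integral onto $\omega>0$ and bound the logarithm by $\ell$. Multiply by $\sigma$ in case (i) and divide by $\sigma$ in case (ii). The left-hand side tends to zero. On the right, apply monotone convergence to the positive and negative parts of $\ell$.
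\end{IEEEproof}

The sensors enter through the next identity. It concerns disturbances that leave no trace in $y$, a notion familiar from undetectable attacks \cite{pasqualetti}.

\begin{lemma}[Algebraic Constraint]\label{lem:alg}
If $x\in\mathbb R^n$ and $Cx=0$, then for every admissible controller
\begin{equation}\label{eq:alg}
\sum_i v_i\big[s^2M_ix_i+(Lx)_i\big](\R_i-1)=0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:Tud}, $\T_{ud}(Ms^2+L)x=0$. Multiply from the left by $v^\tr B$ and use \eqref{eq:R}.
\end{IEEEproof}

\section{Power System Sensor Feedback Limitations}\label{sec:limits}
We first treat arbitrary sets of angle sensors. We then reduce every network with local measurements to a two-machine problem, and finally derive the main result.

\subsection{Wide-Area Measurements}
\begin{prop}\label{prop:wams}
Suppose that $B^\tr v\ne0$ and that $y$ consists of the angles at some of the retained buses. If all machines are measured, then every damping $\zeta$ can be achieved with $\gamma=1$. If machine $k$ is not measured, then every admissible controller that achieves damping $\zeta$ has
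\[
\gamma^2\ge1+\frac{\zeta^2}{\beta},\qquad
\beta=\frac{\sum_i|v_iL_{ik}|}{\Omega^2M_k|v_k|}.
\]
\end{prop}
\begin{IEEEproof}
In the first case $z$ is available. As in \cite[Ex.~1]{bjork}, use proportional feedback, $u=-2\zeta zB^\tr v/\|B^\tr v\|^2$. This gives $\R_i=(s^2+1)/(s^2+2\zeta s+1)$.

In the second case, Lemma~\ref{lem:alg} with the unit vector $x=e_k$ gives $|\R_k-1|\le\beta(\gamma+1)/|s|^2$ in the right half-plane. Hence $\gamma\ge1$ and
\[
\ln|\R_k(j\omega)|\le\min\{\gamma-1,\ \beta(\gamma+1)/\omega^2\}.
\]
This bound has integral $2\sqrt{\beta(\gamma^2-1)}$ over $\omega>0$. Use it for $|\xi|\ge\zeta$, and use \eqref{eq:notch} for $|\xi|<\zeta$. Lemma~\ref{lem:bode}(i) and \eqref{eq:area} give $2\zeta\le2\sqrt{\beta(\gamma^2-1)}$.
\end{IEEEproof}

Damping without amplification is thus possible exactly when every machine is measured. The bound above is only quadratic in $\zeta$. For local measurements the cost is linear.

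\subsection{Filtering Limitations --- Local Measurements}\label{sec:filter}
\begin{defi}[Hidden Swing]
A vector $x\in\mathbb R^n$ is a \emph{hidden swing} if $Cx=0$, $Mx\ne0$, and
\begin{equation}\label{eq:signs}
v_iM_ix_i\ge0,\qquad v_i(Lx)_i\ge0,\qquad i=1,\dots,n .
\end{equation}
\end{defi}

In such a motion the inertial and synchronizing forces have the sign pattern of the mode, yet the sensors see nothing.

\begin{prop}\label{prop:hidden}
Every local measurement has a hidden swing.
\end{prop}
\begin{IEEEproof}
Let $L_\pm$ and $M_\pm$ be the principal submatrices for $\mathcal A_\pm$. As the graph is connected, $L_\pm$ is a nonsingular M-matrix, so $L_\pm^{-1}\ge0$ entrywise \cite{berman}. The nonnegative matrix $L_\pm^{-1}M_\pm$ has positive trace, because each area contains a machine. By the Perron--Frobenius theorem it has a nonnegative eigenvector $\phi_\pm$ for its spectral radius $1/\mu_\pm>0$. Thus $L_\pm\phi_\pm=\mu_\pm M_\pm\phi_\pm\ne0$.

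Extend $\phi_\pm$ by zeros. Then $L\phi_\pm$ is nonnegative on $\mathcal A_\pm$. It is nonpositive on $\mathcal A_\mp$, since the off-diagonal entries of $L$ are nonpositive. Consequently $x=c_+\phi_+-c_-\phi_-$ satisfies \eqref{eq:signs} and $Mx\ne0$ whenever $c_\pm\ge0$ are not both zero.

In case (L1), $C\phi_\pm$ are nonnegative numbers, so $c_\pm$ can be chosen to make $Cx=0$. In case (L2), set the coefficient of the measured area to zero.
\end{IEEEproof}

Fix a hidden swing. Since $v^\tr Lx=\Omega^2v^\tr Mx>0$,
\begin{equation}
a_i=\frac{v_iM_ix_i}{v^\tr Mx},\qquad b_i=\frac{v_i(Lx)_i}{v^\tr Lx}
\end{equation}
define two probability vectors. Define $r_1,r_2\in[0,1]$ by
\begin{equation}
r_1^2=\min_{a_i>0}\frac{b_i}{a_i},\qquad r_2^2=\min_{b_i>0}\frac{a_i}{b_i},
\end{equation}
and let $q_1=r_1\Omega$ and $q_2=\Omega/r_2\le\infty$. Equivalently, $q_1^2$ and $q_2^2$ are the extreme values of $(Lx)_i/(M_ix_i)$, with ratios $0/0$ omitted.

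\begin{ex}\label{ex:q}
For \eqref{eq:two}, take $x=(X_1,-X_2)^\tr$. Then $Lx=(1,-1)^\tr$, $q_1^2=1/(M_2X_2)$, and $q_2^2=1/(M_1X_1)$. These are the zero frequencies of \cite{bjork}. In case (L2), the hidden swing constructed above has $q_2=\infty$, and $q_1$ is the lowest natural frequency of the unmeasured area when the measured area is clamped.
\end{ex}

For a probability vector $c$, write $\R_c=\sum_ic_i\R_i$. Note that $|\R_c(j\omega)|\le\rho(\omega)$. Set $Q=\R_a-1$. Dividing \eqref{eq:alg} by $v^\tr Mx$ gives
\begin{equation}\label{eq:key}
\R_a=1+Q,\qquad \R_b=1-s^2Q .
\end{equation}

\begin{prop}[Reduction to Two Machines]\label{prop:reduce}
Suppose that there is a hidden swing and that the controller is admissible with $Q\not\equiv0$. The last condition holds if some damping $\zeta>0$ is achieved. Then $r_1,r_2<1$ and, on the imaginary axis,
\begin{equation}\label{eq:reduce}
|1+P_1Q|\le\rho,\qquad |1+P_2Q|\le\rho,
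\end{equation}
where
\begin{equation}\label{eq:P}
P_1(s)=-\frac{s^2+r_1^2}{1-r_1^2},\qquad P_2(s)=\frac{1+r_2^2s^2}{1-r_2^2}.
\end{equation}
Moreover, $\rho(\omega)>1$ for almost every positive $\omega\notin[q_1,q_2]$.
\end{prop}
\begin{IEEEproof}
If $Q\equiv0$, then $\rho\ge1$, which contradicts \eqref{eq:notch} near $\omega=1$. If $r_1=1$ or $r_2=1$, then $a=b$, and \eqref{eq:key} forces $Q\equiv0$. Hence $r_1,r_2<1$, and
\[
b'=\frac{b-r_1^2a}{1-r_1^2},\qquad a'=\frac{a-r_2^2b}{1-r_2^2}
\]
are probability vectors. By \eqref{eq:key}, $\R_{b'}=1+P_1Q$ and $\R_{a'}=1+P_2Q$. This proves \eqref{eq:reduce}.

Outside $[q_1,q_2]$, the real numbers $P_1(j\omega)$ and $P_2(j\omega)$ have opposite signs. Also $Q(j\omega)\ne0$ almost everywhere \cite{garnett}. The point $1$ then lies strictly between the distinct points $1+P_1Q$ and $1+P_2Q$, so one of them is outside the closed unit disk.
\end{IEEEproof}

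For the two-machine system, $b'=e_1$ and $a'=e_2$, so $\R_i=1+P_iQ$. Proposition~\ref{prop:reduce} therefore contains \cite[Props.~4 and~5]{bjork} and extends them to networks.

\subsection{Feedback Limitations --- Local Measurements}
Define the weight $w(\omega)=1/\max\{P_1(j\omega),P_2(j\omega)\}$. Since $P_2\ge1\ge\omega^2\ge P_1$ for $\omega\le1$, with all inequalities reversed for $\omega\ge1$,
\begin{equation}\label{eq:w}
w(\omega)=\begin{cases}\dfrac{1-r_2^2}{1-r_2^2\omega^2},&\omega\le1,\\[2ex]
\dfrac{1-r_1^2}{\omega^2-r_1^2},&\omega\ge1,\end{cases}
\end{equation}
and $0<w\le\min(1,\omega^{-2})$. Its total mass is
\begin{equation}\label{eq:J}
J=\int_0^\infty w\,d\omega=\Phi(r_1)+\Phi(r_2)\le2,
\end{equation}
where $\Phi(r)=(1-r^2)\artanh(r)/r$ and $\Phi(0)=1$.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:model} has a hidden swing, as it does for every local measurement. If an admissible controller achieves damping $\zeta>0$, then
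\begin{equation}\label{eq:waterbed}
\int_0^\infty\Big(\ln\frac1{\rho}\Big)^{\!+}\frac{d\omega}{\omega^2}\le\int_0^\infty(\rho-1)^+\,w\,d\omega ,
\end{equation}
and
\begin{equation}\label{eq:main}
\gamma>1+\frac{2\zeta}{\Phi(q_1/\Omega)+\Phi(\Omega/q_2)}\ge1+\zeta .
\end{equation}
\end{thm}
\begin{IEEEproof}
At a given frequency, let $P=1/w$ be the larger of $P_1(j\omega)$ and $P_2(j\omega)$, and let $\kappa=\omega^2w\in[0,1]$. By \eqref{eq:key},
\[
\R_b(j\omega)=1+\omega^2Q=(1-\kappa)+\kappa(1+PQ).
\]
Hence \eqref{eq:reduce} gives $|\R_b|\le1+\kappa(\rho-1)$. We also have $|\R_b|\le\rho$. Therefore $\ln|\R_b|\le\ell$, where
\[
\ell=\begin{cases}\ln\rho,&\rho<1,\\ \omega^2w\,(\rho-1),&\rho\ge1.\end{cases}
\]
The function $\ell^+/\omega^2$ is integrable by \eqref{eq:J}. Since $Q$ is bounded, $\R_b(\sigma)=1+O(\sigma^2)$ as $\sigma\to0^+$. Lemma~\ref{lem:bode}(ii) now yields \eqref{eq:waterbed}.

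By \eqref{eq:notch} and \eqref{eq:area}, the left-hand side of \eqref{eq:waterbed} is at least $2\zeta$. The integrand on the right vanishes for $|\xi|<\zeta$. Thus
\[
2\zeta\le(\gamma-1)^+\int_{|\xi|\ge\zeta}w\,d\omega .
\]
The last integral is strictly less than $J$, which gives \eqref{eq:main}.
\end{IEEEproof}

Unlike the integral used in \cite{bjork}, the right-hand side of \eqref{eq:waterbed} has finite total weight. Extra bandwidth therefore cannot make the amplification negligible.

\begin{ex}\label{ex:num}
Take the system of \cite[Ex.~2]{bjork} without its added damping: $M_1=M_2$, $X_1=0.1$, and $X_2=0.9$. Then $r_1^2=5/9$, $r_2^2=1/5$, and $2/J\approx1.394$. A damping of $10\%$ costs more than $13.9\%$ amplification. Moving the sensor all the way to machine~1 only lowers the slope to $2/J\approx1.232$.
\end{ex}

Identity \eqref{eq:key} also limits the first swing. Let $h_i(t)$ be the response of the modal angle $v^\tr M\theta$ to a unit impulse in $d_i$, divided by $v_i/\Omega$. In open loop, $h_i=\sin\Omega t$ peaks at the value one when $t=\pi/(2\Omega)$.

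\begin{prop}\label{prop:swing}
If there is a hidden swing, then for every admissible controller
\[
\Gamma=\max_i\max_{0\le t\le\pi/(2\Omega)}h_i(t)\ge\frac1{\sqrt{2-r_1^2}}\ge\frac1{\sqrt2}.
\]
\end{prop}
\begin{IEEEproof}
The Laplace transform of $h_i$ is $\R_i/(s^2+1)$. Write $r=r_1$ and $g(t)=\sin(rt)/r$, taking limits if $r=0$. By \eqref{eq:key},
\[
(s^2+r^2)\R_a=s^2+1-\sum_i(b_i-r^2a_i)\R_i .
\]
Dividing by $(s^2+r^2)(s^2+1)$ gives
\[
\sum_ia_ih_i=g-g*\sum_i(b_i-r^2a_i)h_i .
\]
The weights $b_i-r^2a_i$ are nonnegative and sum to $1-r^2$. Let $t_*=(2/r)\arcsin(r/\sqrt2)\le\pi/2$, so that $\cos rt_*=1-r^2$. Then $g\ge0$ on $[0,t_*]$, $g(t_*)=\sqrt{2-r^2}$, and $\int_0^{t_*}g\,dt=1$. Evaluating at $t_*$ gives $\Gamma\ge\sqrt{2-r^2}-(1-r^2)\Gamma$.
\end{IEEEproof}

In the first system of Example~\ref{ex:num}, at least $83\%$ of the worst first swing remains, however large the actuator is.

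\section{Sharpness and Model Extensions}\label{sec:sharp}

\subsection{Asymptotically Optimal Two-Machine Control}
\begin{thm}\label{thm:sharp}
Consider the two-machine system \eqref{eq:two} and let $c>2/J$. For every sufficiently small $\zeta>0$ there is an admissible, strictly proper, rational controller that achieves damping $\zeta$ with $\gamma\le1+c\zeta$. All closed-loop poles are in the open left half-plane, except for the double open-loop pole at the origin, which is left in place.
\end{thm}
\begin{IEEEproof}
We design $Q$ in \eqref{eq:key} as a product of a shaping filter and a narrow band-pass filter, and then recover $K$.

\emph{1) Shaping filter.} The function $(1+\omega^2)w$ is continuous and positive as a function of $\eta=1/(1+\omega^2)\in[0,1]$. Approximate it uniformly from below by a nonnegative polynomial $\psi(\eta)$, and put
\[
f=\eta\,\psi(\eta)\,[1-\eta^l-(1-\eta)^l],\qquad l\ge2 .
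\]
Then $0\le f\le w$, $f=0$ at $\omega=0$, and $f=O(\omega^{-4})$. By the choice of $\psi$ and $l$, the integral $J_0=\int_0^\infty f\,d\omega$ can be made arbitrarily close to $J$.

Partial fractions give a real, stable, strictly proper rational $Z$ with $\Real Z(j\omega)=\pi f/(2J_0)$. It satisfies $Z(0)=0$. In its expansion $Z=z_1/s+z_2/s^2+O(s^{-3})$, we have $z_1=\frac2\pi\int_0^\infty\Real Z\,d\omega=1$, and $z_2=0$ by the decay of $f$. Hence
\[
U=1-(s+1/s)Z
\]
is stable, with $U=O(s^{-2})$ and $U(\pm j)=1$.

The functions $V_i=P_iU$ are stable and proper, with $V_i(j)=1$. On the imaginary axis $s+1/s=2j\xi$ and $P_if\le1$. For $\omega>0$, therefore,
\begin{equation}\label{eq:V}
|1-V_i|=O(|\xi|),\qquad -\frac{\Imag V_i}{\xi}=2P_i\Real Z\le\frac\pi{J_0}.
\end{equation}

\emph{2) Notch filter.} Let $\chi_m(p)=\prod_{i=1}^m(p-je^{j\pi i/(m+1)})$, with $\chi_0=1$. This is a real Hurwitz polynomial with $|\chi_m(j\nu)|^2=1+\nu^2+\dots+\nu^{2m}$. For $m\ge1$, the function $N=p\chi_{m-1}/\chi_m$ satisfies
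\begin{equation}\label{eq:N}
|N(j\nu)|<1,\qquad |N(j\nu)|\le|\nu| .
\end{equation}
Summing the roots shows that $E=1-N=k/p+O(p^{-2})$, where
\[
k=\cot\frac{\pi}{2m+2}-\cot\frac\pi{2m}\to\frac2\pi\quad\text{as }m\to\infty .
\]
Fix $f$ and $m$ so that $\pi k/J_0<c$.

\emph{3) Estimates.} For $0<\epsilon\le1$, substitute $p=(s+1/s)/(2\epsilon)$. On the imaginary axis $p=j\nu$ with $\nu=\xi/\epsilon$. Define
\[
Q=-E(p)\,U(s)\,\Lambda,\qquad \Lambda=(1+\epsilon^2p)^{-2}.
\]
Since $s+1/s$ is positive real, $Q$ is stable. It has relative degree at least five, and $Q(\pm j)=-1$. Moreover, $1+P_iQ=N+\Delta_i$ with
\[
\Delta_i=E(1-V_i)+EV_i(1-\Lambda).
\]
The implied constants below depend only on the plant, $f$, and $m$. We have $|E|=O(1/(1+|\nu|))$, $|1-V_i|=O(\epsilon|\nu|)$, and $|1-\Lambda|\le2\epsilon^2|\nu|$. Hence, for some $c_1$,
\begin{equation}\label{eq:Delta}
|\Delta_i|\le c_1\epsilon\min(1,|\nu|).
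\end{equation}
By \eqref{eq:N}, $|1+P_iQ|\le(1+c_1\epsilon)|\xi|/\epsilon$. This is \eqref{eq:notch} if we choose $\epsilon=\zeta/(1-c_1\zeta)$.

Next let $|\nu|\ge\tau\ge1$. Then $\bar NE=k/(j\nu)+O(\nu^{-2})$, so by \eqref{eq:V}
\begin{align*}
\Real(\bar N\Delta_i)&=-\frac{k}{\nu}\Imag V_i+O(\epsilon/\tau+\epsilon^2)\\
&\le\epsilon\,\pi k/J_0+O(\epsilon/\tau+\epsilon^2).
\end{align*}
Expanding $|N+\Delta_i|^2$ and using $|N|<1$ gives
\[
|1+P_iQ|\le1+\epsilon\big[\pi k/J_0+O(1/\tau+\epsilon)\big].
\]
Fix $\tau$ so large that this is at most $1+c\zeta$ for all small $\zeta$. For $|\nu|\le\tau$, $|N|$ is bounded away from one. There \eqref{eq:Delta} gives $|1+P_iQ|\le1$ for small $\zeta$.

\emph{4) Controller.} Let $c_0=Cv=v^\tr B\ne0$. From \eqref{eq:two},
\[
G_{yd_i}=\frac{-c_0v_iP_i}{s^2(s^2+1)},\qquad G_{yu}=\frac{c_0^2\,n_u}{s^2(s^2+1)},
\]
where $n_u$ is a real polynomial of degree at most four with $n_u(\pm j)=-1$. These formulas follow from the zeros in Example~\ref{ex:q} and the residues at $s=\pm j$.

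Write $Q=n_Q/d_Q$ with $d_Q$ Hurwitz. The polynomial $d_Q-n_un_Q$ vanishes at $\pm j$, so it equals $(s^2+1)d_K$ with $\deg d_K=\deg d_Q-2$. The controller
\[
K=s^2n_Q/(c_0^2d_K)
\]
is strictly proper. The closed-loop characteristic polynomial is $s^2(s^2+1)d_K(1+G_{yu}K)=s^2d_Q$. Finally, $\T_{ud_i}=v_iP_iQ/c_0$ is stable, and $\R_i=1+P_iQ$ by \eqref{eq:R}.
\end{IEEEproof}

Together, Theorems~\ref{thm:main} and~\ref{thm:sharp} solve the two-machine problem to first order. The infimum of $\gamma$ over admissible controllers that achieve damping $\zeta$ is
\begin{equation}
1+2\zeta/J+o(\zeta),\qquad\zeta\to0 .
\end{equation}

\begin{rem}[Best Constant]
If $X_1=0$, then $r_2=0$ and $r_1^2=M_1/(M_1+M_2)$. As $M_1/M_2\to0$, we get $J\to2$. Hence no inequality $\gamma\ge1+c\zeta$ with $c>1$ holds for all networks with local measurements. For a particular larger network, \eqref{eq:main} is a lower bound that we do not claim to be attained.
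\end{rem}

\subsection{Heterogeneous Damping and Losses}\label{sec:damped}
A weaker bound survives when the mode shape is complex. Replace $Ms^2+L$ in \eqref{eq:model} and \eqref{eq:Tud} by
\[
Y(s)=\diag(g_i(s))+L .
\]
The $g_i$ are real rational functions that are finite, nonnegative, and not all zero at each $s=\sigma>0$. An example is a machine with damping and a governor, $g_i=M_is^2+D_is+k_is/(1+\tau_is)$. The matrix $L$ is irreducible, with zero row sums and nonpositive off-diagonal entries. It need not be symmetric, which allows for line losses.

Let $\lambda=-\alpha_0+j\Omega$, with $\alpha_0\ge0$ and $\Omega>0$, be a mode with $v^\tr Y(\lambda)=0$. Suppose that there is one actuator, and that $v$ can be normalized so that $v^\tr B=1$. Assume that the numbers $\Real v_i$ are nonzero and take both signs, and let these signs define the areas. As performance variable, take the complex modal coordinate
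\[
z=v^\tr\frac{Y(s)-Y(\lambda)}{s-\lambda}\theta=\frac{v^\tr(d+Bu)}{s-\lambda}.
\]
The ratios $\R_i$ are again given by \eqref{eq:R}, and $\rho$ is now defined for all real $\omega$. The open-loop resonance peaks are $|v_i|/\alpha_0$.

\begin{prop}\label{prop:damped}
In this setting, let the measurement be local and the controller admissible. Then
\begin{equation}\label{eq:poisson}
\int_{-\infty}^\infty\ln\rho(\omega)\frac{\sigma\,d\omega}{\sigma^2+\omega^2}\ge0\quad\text{for every }\sigma>0 .
\end{equation}
If $\|\T_{zd_i}\|_\infty\le|v_i|/\alpha$ for all $i$, where $\alpha>\alpha_0$, then
\begin{equation}\label{eq:dampedbound}
\ln\gamma\ge\frac{\sqrt{\alpha^2-\alpha_0^2}-\alpha_0\arccos(\alpha_0/\alpha)}{\pi(\Omega+\alpha)}>0 .
\end{equation}
\end{prop}
\begin{IEEEproof}
Fix $\sigma>0$. The matrix $Y(\sigma)$ is an irreducible nonsingular M-matrix. Its inverse is positive, and its principal submatrices have nonnegative inverses \cite{berman}. We first find a real $x$ with $Cx=0$ such that $p=Y(\sigma)x\ne0$ and $p_i\Real v_i\ge0$ for all $i$.

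In case (L1) we may assume $C\neq0$, since otherwise $\R_i\equiv1$ and any such $p$ will do. The row $CY(\sigma)^{-1}$ is then positive, so $p$ can be supported on one bus in each area. In case (L2), take $x\ge0$ supported on the unmeasured area, with $p_i=1$ there. Then $p_i\le0$ on the other area. Change the sign of $x$ if necessary.

As in Lemma~\ref{lem:alg}, $\sum_ip_i\T_{ud_i}(\sigma)=0$. The numbers $\T_{ud_i}(\sigma)$ are real, so
\[
\Real\R_i(\sigma)-1=\T_{ud_i}(\sigma)\Real(1/v_i).
\]
Let $c$ be the probability vector with entries proportional to $p_i/\Real(1/v_i)$. Then $\Real\R_c(\sigma)=1$. Lemma~\ref{lem:poisson} applied to $\R_c$ gives \eqref{eq:poisson}. In particular, $\gamma\ge1$.

The peak condition says that $\rho\le|j\omega-\lambda|/\alpha$. This bound is less than one on the interval $|\omega-\Omega|<\delta=\sqrt{\alpha^2-\alpha_0^2}$. Over that interval, the integral of its logarithm is $-2[\delta-\alpha_0\arccos(\alpha_0/\alpha)]<0$. For $\sigma=\Omega+\alpha$, the kernel in \eqref{eq:poisson} is at least $1/(2\sigma)$ on the interval, and its total mass is $\pi$. Using $\rho\le\gamma$ elsewhere gives \eqref{eq:dampedbound}.
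\end{IEEEproof}

For the worst-case ratio $\rho$, every point of the positive real axis thus imposes the same constraint as a right half-plane zero imposes on a sensitivity function \cite{seron}.

\section{Conclusions}\label{sec:concl}
The cost of POD with local measurements has been quantified for LTI controllers. In undamped, lossless swing networks, reducing the resonance peaks to those of a damping ratio $\zeta$ forces an amplification above $1+2\zeta/J\ge1+\zeta$. More actuators do not help to get below $1+\zeta$, and neither do more sensors at disturbance buses of the same area. For two machines, the slope $2/J$ is exact.

Several questions remain. The optimal amplification has been determined only for two machines and to first order in $\zeta$. The bounds in Propositions~\ref{prop:wams}, \ref{prop:swing}, and~\ref{prop:damped} have not been shown to be sharp. The results concern linearized angle dynamics, so they do not by themselves imply loss of synchronism. Voltage measurements and nonlinear controllers are left for future work.

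\end{document}
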